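# Two Layers per Sweep: The Exact Refresh Time of Bounded GNN Histories on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many mini-batch steps it takes to bring historical embeddings up to date after a change of weights. Each step loads one of $B$ fixed, roughly balanced batches. GNNAutoScale (GAS) refreshes an $L$-layer network in $(B-1)L+1$ steps, and on undirected graphs $(B-1)\lceil L/2\rceil+1$ steps suffice. We prove that neither count can be lowered by a single step, the first on directed and the second on undirected Erdős–Rényi graphs. The lower bounds allow arbitrary preprocessing, arbitrary history contents and adaptive schedules. They require enough input features and an average degree that is large compared with the square of the number of stored bits per node, by factors depending on $B$ and $L$. One step below the threshold, a parity network is predicted almost at chance level on a set of nodes of the order of a batch. On sparse graphs, the change in the output of a linear network is missed by a relative error that depends only on $B$ and $L$.

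## 1 Introduction

Graph Neural Networks (GNNs) on large graphs are usually executed one mini-batch at a time. *GNNAutoScale* (Fey et al., 2021) does so without discarding edges, by reading the embeddings of out-of-batch neighbors from a *history* written in earlier steps. Fey et al. give two guarantees on the resulting error. It is bounded in terms of the staleness of the history, and it vanishes after finitely many steps if the weights are frozen.

Later work reduces staleness by *momentum* (Yu et al., 2022), *message compensation* (Shi et al., 2023) or *additional forward passes* (Xue et al., 2024; Vatter et al., 2025). These analyses bound the error of particular rules from above, and do not say how good a rule can be. A history has seen the graph many times, and it could hold sketches or a learned predictor in place of old embeddings. The partition and the schedule can also be tailored to the graph. It is conceivable that some combination of these removes the dependence of the delay on depth.

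Here, we show that on random graphs of sufficiently large degree it does not, and we find the optimal delay exactly. For $L$ layers and $B$ fixed batches, loaded one per step, define

$$
T^*=(B-1)k+1,\qquad k=\begin{cases}L&\text{on directed graphs,}\\ \lceil L/2\rceil&\text{on undirected graphs.}\end{cases}
$$

Message-passing GNNs with the usual aggregations can be refreshed in $T^*$ steps (Proposition 1). Our main results are matching lower bounds for histories that are small relative to the degree and to the feature dimension. They hold for a parity network (Theorem 2) and, on sparse graphs, for a linear network (Theorem 3). In this regime, the refresh guarantee of GAS is optimal on directed graphs. On undirected graphs, the depth $L$ in that guarantee can be replaced by $\lceil L/2\rceil$, and nothing more is possible.

## 2 Refreshing GNNs via Arbitrary Histories

**Background.** Let $A\in\{0,1\}^{n\times n}$ be an adjacency matrix with zero diagonal, whose row $v$ lists the neighborhood $\mathcal N(v)$. The graph is *undirected* if $A$ is symmetric. Let $X$ be an $n\times d$ feature matrix. A GNN with weights $\theta$ computes $h^{(0)}_v$ from the features of $v$, and then

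$$
h_v^{(\ell+1)}=\mathrm{Update}^{(\ell+1)}_\theta\Big(h_v^{(\ell)},\bigoplus_{w\in\mathcal N(v)}\mathrm{Msg}^{(\ell+1)}_\theta\big(h_w^{(\ell)},h_v^{(\ell)}\big)\Big).\tag{1}
$$

We take $\oplus$ to be associative and commutative. This covers sum and maximum, and covers the mean by carrying a count. Logarithms are binary, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

**History Schemes.** Fix integers $B\ge2$, $s_0\ge0$, $s\ge1$, and $m$ with $n/(2B)\le m\le n/B$. A *$T$-step history scheme* works in three stages.

1. *Preparation.* With full access to $A$ and $X$, it partitions the nodes into $B$ batches of at least $m$ nodes each. It also writes a read-only *summary* of $s_0n$ bits.
2. *Refresh.* The new weights $\theta$ are revealed. In each of $T$ steps, the scheme chooses a batch, reads the rows of $A$ belonging to it, and rewrites a *history* of $sn$ bits. Only the history is carried over to the next step.
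3. *Output.* From the final history, it produces an estimate $y$ of $h^{(L)}$.

In stages 2 and 3, the scheme has free access to $X$, $\theta$, the partition, the summary, the step number and its random coins. Computation within a step is unlimited. We call the $m$ lowest-numbered nodes of a batch its *core*. If $m=n/B$, cores and batches coincide.

The rows read in a step are the edges along which GAS passes messages in that step. The definition generalizes GAS in three respects:

**(1) Histories need not be embeddings:** Any compression or prediction rule is allowed if it reads only the loaded rows.

**(2) Histories may be warm:** The summary stands for everything retained from earlier epochs. GAS corresponds to $s_0=s$.

**(3) Batches may be chosen freely:** The partition may be any function of the graph and features. The next batch may depend on the new weights and on the current history.

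**Random Graphs.** In both lower bounds, each off-diagonal entry of $A$ equals one with probability $p\le 1/2$. The entries are independent, apart from symmetry in the undirected case. We write $\Delta=pn$. The variables $A$, $X$ and $\theta$ are independent, and probabilities are taken over all three and the coins.

## 3 Refresh Time and Approximation Error

We begin with the upper bounds. All proofs are in the appendix.

**Proposition 1.** *Consider a GNN of the form (1) with frozen weights, and load the batches of any partition in cyclic order.*

*(a) From any initial history, GAS has computed $h^{(L)}$ at all nodes after $(B-1)L+1$ steps.*

*(b) On an undirected graph, Algorithm 1 computes $h^{(L)}$ in $(B-1)\lceil L/2\rceil+1$ steps. It stores two embeddings and one accumulator per node, and evaluates each message once.*

Part (b) uses the fact that an undirected edge is visible from both endpoints. By the time the second endpoint is loaded, both have advanced one layer, so the edge can already deliver its messages for the next one.

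Our first lower bound concerns the *parity network*

$$
h^{(0)}=X\theta\bmod 2,\qquad h^{(\ell+1)}=Ah^{(\ell)}\bmod 2 .
$$

On integers, reduction modulo two agrees with the 1-Lipschitz function $z\mapsto\operatorname{dist}(z,2\mathbb Z)$. These layers therefore meet the Lipschitz hypothesis of Fey et al. (2021, Theorem 2) with both constants equal to one. Proposition 1(b) evaluates them with $s_0=0$ and $s=3$.

**Theorem 2.** *Let $X\in\{0,1\}^{n\times d}$ and $\theta\in\{0,1\}^d$ be uniform. Let $0<\gamma<1/2$ and $t=\lceil 4B(s_0+\log B)/\gamma^2\rceil$, and suppose that*

$$
\Delta\ \ge\ 10^6\,B^4L^5\gamma^{-10}\; s\,(s_0+\log B).\tag{2}
$$

*Consider any history scheme for the parity network with $T<T^*$. Except with probability*

$$
B^{L+1}\big(2^{\,t-d}+2^{-\gamma^2m/2}\big),
$$

*there is a core on which fewer than $(1/2+\gamma)m$ outputs are correct. If the graph is undirected and $L$ is even, this holds for all cores but at most one.*

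For equal batches and even depth on undirected graphs, the best achievable accuracy on $B-1$ batches thus moves from near chance to 100% in one step. For fixed $B,L,\gamma,s,s_0$ and a fixed failure probability, a constant degree and a constant number of weights suffice as $n\to\infty$.

Some restriction on memory is necessary. Without a summary, (2) permits $s$ up to $\Delta/\mathrm{poly}(B,L,1/\gamma)$. With $s=O(\Delta\log n)$, a scheme can store the whole graph in $B$ steps with high probability.

The parity network is very sensitive, and Theorem 2 replaces all of its weights. Neither is needed for the threshold. Consider the *linear network* $w\mapsto A^LXw$, and move a single weight $w_i$ by any nonzero amount. The output changes by that amount times $A^LXe_i$. We ask the scheme to estimate this change. Keeping the old embeddings corresponds to $y=0$, which has relative error one.

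**Theorem 3.** *For all $B\ge2$ and $L\ge1$ there are constants $K$, $q$ and $\kappa\ge(BL)^{-O(L)}$ with the following property. Let $X\in\{-q,\dots,q\}^{n\times d}$ and $\theta\in\{e_1,\dots,e_d\}$ be uniform, and suppose that*

$$
\Delta\ge K(s+\log\Delta)(s_0+1),\qquad \Delta\ge2,\qquad d\ge K(s_0+1),\qquad n\ge\Delta^L .
$$

*Then every history scheme with $T<T^*$ satisfies, with probability at least $0.9$,*

$$
\|y-A^LX\theta\|\ >\ \kappa\,\|A^LX\theta\| .
$$

The constant $\kappa$ does not depend on the degree, the memory or the size of the graph. The statement is also invariant under rescaling the layers or the weight update. Informally, a fixed fraction of the staleness caused by an arbitrarily small update survives until step $T^*$.

Both theorems follow from one argument, which has two parts.

**Limiting Progress per Phase.** Any $T^*-1$ steps can be cut into $k$ phases, each of which omits some batch. We show that after $j$ phases on an undirected graph, layer $2j-1$ is still unpredictable on the omitted batch. Edges between batches carry this uncertainty into layer $2j$ of the next omitted batch. The internal edges of that batch then carry it into layer $2j+1$, because they were last read before the scheme knew which vectors they would multiply.

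**Removing the Summary.** The summary and the partition correlate all edges of the graph. We therefore analyze $t$ weight updates at once, and show that without preparation they all succeed with probability $2^{-\Omega(mt)}$. For large enough $t$, this survives a union bound over all summaries and partitions.

## 4 Related Work

Historical embeddings, and their exactness under frozen weights, go back to Chen et al. (2018). Proposition 1(a) only counts the steps in that argument. The closest method to our setting is WaveGAS (Vatter et al., 2025), which repeats forward passes over a fixed partition. Its authors bound the decay of staleness for additive updates and leave the rate for general architectures open. Our results limit any such worst-case rate, for their rule and for every other history scheme.

The idea behind Proposition 1(b) is not new. It is a message-passing form of the one-pass evaluation of $A^\top Ax$, and of cross-iteration propagation in out-of-core graph processing (Vora, 2019). Matrix powers kernels obtain larger savings on graphs with small separators (Demmel et al., 2007). Lower bounds by pebbling (Hong & Kung, 1981) fix the computation graph, and those for matrix–vector queries (Dereziński et al., 2026) fix the way the matrix is used. We allow arbitrary computation on the loaded edges.

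Multi-pass streaming lower bounds make no such restrictions (Guruswami & Onak, 2013; Assadi et al., 2019; 2024). They build on pointer chasing (Nisan & Wigderson, 1993), whose round-by-round induction we also follow. However, they use constructed graphs in a prescribed order and start from empty memory. Our bounds hold on plain random graphs after preprocessing, with the scheme choosing the partition and the order.

The closest technical precedent is Langberg et al. (2019), who track min-entropy along a chain of independent dense matrices over $\mathbb F_2$. Our argument reuses one sparse matrix, handles edges seen by two parties, and extends to real approximation. Removing advice by solving many instances is a known method (see Chung et al., 2020). Chakraborty et al. (2018) prove trade-offs with preprocessing for a single matrix–vector product. For Theorem 3, we borrow the Fourier comparison of Kahn et al. (1995) and the spectral concentration method of Guionnet & Zeitouni (2000).

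## 5 Conclusion and Future Work

On random graphs of large degree, a bounded history advances by one layer per $B-1$ steps if the graph is directed, and by two if it is undirected. For the two networks studied here, no choice of stored information, partition or schedule saves a step.

The degrees we require far exceed those of common benchmarks, and strongly clustered graphs may behave better. The model excludes batches that are reassembled between steps, and methods that read edges between two out-of-batch nodes. The results concern embedding error, not the convergence of training. We have not determined the best $\kappa$, or whether the product $s\,s_0$ in the degree condition can be weakened.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

(a) We claim that a batch loaded at step $(\ell-1)(B-1)+1$ or later obtains exact embeddings in layers $1,\dots,\ell$. Layer one needs only features. For $\ell>1$, every other batch was loaded in the preceding $B-1$ steps, so by induction its histories are exact up to layer $\ell-1$. For $\ell=L$, the steps from $(L-1)(B-1)+1$ to $L(B-1)+1$ load every batch.

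(b) Round $j$ of Algorithm 1 consists of $B$ consecutive steps, so it loads each batch once. Suppose $h^{(2j)}$ is exact when the round starts. Then $h^{(2j+1)}$ is computed exactly on each loaded batch. Each edge is used for layer $2j+2$ once, when its later endpoint is loaded, and both inputs are then available. Hence $h^{(2j+2)}$ is exact at the end of the round. Consecutive rounds share one step, so $k$ rounds take $(B-1)k+1$ steps. ∎

### A.2 Sparse Random Matrices

A *block* is an $m\times m$ matrix with Bernoulli($p$) entries, of one of two shapes. Either all entries are independent, or the matrix is symmetric with zero diagonal and independent entries above it. A *signed block* has the same shapes, but each random entry equals $+1$ and $-1$ with probability $p(1-p)/2$ each, and is zero otherwise.

**Lemma 4.** *Let $M$ be a block over $\mathbb F_2$. Let $0<\delta\le1/2$, and let $u$ be an integer with $1/\delta\le u\le\delta^3pm$. For $Y\in\mathbb F_2^{m\times u}$, put $\mu(Y)=\max_Z\Pr[MY=Z]$. Then*

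$$
\sum_Y\mu(Y)\le2^{8\delta mu}\qquad\text{and}\qquad\Pr[\operatorname{corank}M>9\delta m]\le2^{-\delta mu}.
$$

*Proof.* Write $|\cdot|$ for Hamming weight and fix $Y$. Call $x\in\mathbb F_2^u$ *light* if $|Yx|\le\delta^2m$, and let $\lambda$ be the dimension of the span of the light vectors. For $Q\subseteq[m]$, let $Y_Q$ consist of the rows in $Q$, and put

$$
F(Q)=\sum_x(1-2p)^{|Y_Qx|}.
$$

If $Q$ contains each index independently with probability $\delta$, then

$$
\mathbb E F(Q)=\sum_x(1-2p\delta)^{|Yx|}\le2^\lambda+2^ue^{-2p\delta^3m}\le2^{\lambda+1}.
$$

By Markov's inequality, some $Q$ has both $|Q|\le2\delta m$ and $F(Q)\le2^{\lambda+2}$.

Condition on the entries $M_{vw}$ with $v,w\notin Q$. The rows $v\notin Q$ of $MY$ are now independent, and each is a fixed shift of $\sum_{w\in Q}M_{vw}Y_w$. By Fourier inversion, each takes any given value with probability at most $2^{-u}F(Q)$. Therefore

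$$
\mu(Y)\le2^{(\lambda+2)m-(1-2\delta)mu}.
$$

To count the matrices $Y$ with a given $\lambda$, choose $\lambda$ independent light vectors, extend them to a basis in a fixed way, and choose the images of the basis. The binary entropy of $\delta^2$ is at most $2\delta$, so each light vector has at most $2^{2\delta m}$ possible images. The count is thus at most $2^{u^2+2\delta mu+m(u-\lambda)}$. Since $1/\delta\le u\le\delta m$,

$$
\sum_Y\mu(Y)\le(u+1)\,2^{u^2+4\delta mu+2m}\le2^{8\delta mu}.
$$

Finally, $\mathbb E\,2^{u\operatorname{corank}M}=\sum_Y\Pr[MY=0]$, so Markov's inequality gives the second claim. ∎

The real case uses two published results.

- *Limiting spectrum* (Bai & Silverstein, 2010, Theorems 2.9 and 3.10). Consider $m\times m$ matrices with centered, variance-one entries that are uniformly $o(\sqrt m)$ in absolute value. Let the entries be independent, or independent up to symmetry. After division by $\sqrt m$, the empirical singular value distribution converges in probability to the density $\sqrt{4-x^2}/\pi$ on $[0,2]$.
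- *Convex concentration* (Talagrand, 1996, Theorem 6.6). A convex $\lambda$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by at least $x$ with probability at most $4e^{-x^2/(16\lambda^2)}$.

**Lemma 5.** *For $0<\delta\le1/2$ there are $K_0,c_0>0$ such that the following holds whenever $pm\ge K_0$. Let $M$ be a block or a signed block. Except with probability $e^{-c_0pm^2}$, at most $\delta m$ singular values of $M/\sqrt\Delta$ are below $\tau=\delta/(16\sqrt B)$.*

*Proof.* Let $\sigma_i$ be the singular values of $M/\sqrt{p(1-p)m}$, and put $\eta=\delta/4$. Since $p(1-p)m\ge\Delta/(4B)$, it suffices to show that at most $\delta m$ of the $\sigma_i$ are below $\eta/2$.

The limiting spectrum applies along every sequence with $pm\to\infty$. Indeed, centering and filling in the diagonal change the normalized matrix by a rank-one matrix plus a matrix of vanishing operator norm. The limiting density is below one. So, for large $K_0$,

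$$
F:=\sum_i(1-\sigma_i/\eta)_+\le\eta m=\delta m/4
$$

with probability at least $0.9$.

Write $F=m-(F_1-F_2)/\eta$, where $F_1=\sum_i\sigma_i$ and $F_2=\sum_i(\sigma_i-\eta)_+$. Both are convex in $M$, since $F_1$ is a norm and $F_2$ is a maximum of Ky Fan norms minus constants. Both are $2/\sqrt p$-Lipschitz in the independent entries. For suitable $K_0$ and $c_0$, both are therefore within $\eta\delta m/16$ of their medians, except with probability $e^{-c_0pm^2}<0.9$.

On this event, $F$ lies in a fixed interval of length $\delta m/4$. The event intersects $\{F\le\delta m/4\}$, so $F\le\delta m/2$ throughout it. Each $\sigma_i<\eta/2$ contributes more than $1/2$ to $F$, which proves the claim. ∎

### A.3 A Common Setting for Both Networks

Fix the coins of the scheme. Put $\gamma=1$ in the linear case. In both cases, let

$$
t=\lceil4B(s_0+\log B)/\gamma^2\rceil,\qquad D=mt .
$$

Until Section A.6, we fix a partition, a summary, and linearly independent weight vectors $\theta_1,\dots,\theta_t$ from the support of $\theta$. The variables $A$ and $X$ keep their original distribution. We run the refresh stage once for each $\theta_i$, whether or not preparation would have produced this partition and summary.

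Let $H^\ell$ be the $n\times t$ matrix of exact layer-$\ell$ embeddings for these weights, and let $H^\ell_a$ be its restriction to core $a$. Let $M_a$ be the submatrix of $A$ with rows and columns in core $a$.

**Parity network.** Arithmetic is over $\mathbb F_2$. We write $\hat M=M$, and $Z\approx Z'$ means equality. Every matrix counts as *bounded*, and $\mathcal E_\ell$ is the sure event. Put

$$
\delta=\frac{\gamma^2}{10L},\qquad\xi=2^{-D},\qquad\Lambda=2^{9\delta D},\qquad C=(4sB^2L-1)D .
$$

**Linear network.** We write $\hat M=M/\sqrt\Delta$. Rescale embeddings and outputs so that $h^{(0)}=X\theta/q$ and $h^{(\ell+1)}=\hat Ah^{(\ell)}$. Put $\delta=1/(2L)$, take $\tau$ from Lemma 5, and define $R$ and $\rho$ by

$$
R^2=400B(L+1)(2L+1)^{2L+1},\qquad 4(2L+1)(55/\tau)^L\sqrt{5R\rho}=\tfrac12 .\tag{3}
$$

Set $q=\lceil1/\rho\rceil$ and $\kappa=\rho/R\ge(BL)^{-O(L)}$. Now $Z\approx Z'$ means $\|Z-Z'\|\le\rho\sqrt D$, and *bounded* means having norm at most $R\sqrt D$. The event $\mathcal E_\ell$ states that $H^0,\dots,H^\ell$ are bounded and that

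$$
\|\hat M_aH_a^i\|\le R\Delta^L\sqrt D\qquad\text{for all batches }a\text{ and all }i<\ell .
$$

With a sufficiently large $K_1=K_1(B,L)$, put

$$
\xi=(4\rho)^D,\qquad\Lambda=\big((55/\tau)(5R/\rho)^\delta\big)^D,\qquad C=K_1(s+\log\Delta)D .
$$

We use two facts in both cases.

**(F1)** *For every core $a$ and every $Z$, we have $\Pr[H^0_a\approx Z]\le\xi$.*

For parity, linear independence makes $H^0_a$ uniform. In the linear case, $qH_a^0$ is uniform on $\{-q,\dots,q\}^D$. Comparing volumes shows that a ball of radius $x\sqrt N$ in $\mathbb R^N$ contains at most $(\sqrt{2\pi e}\,(x+\frac12))^N$ integer points. Apply this with $N=D$ and $x=q\rho\ge1$.

**(F2)** *Consider a record containing an initial segment of the sequence of histories of each run. Let it also contain a fixed list of at most $L$ matrices, each a submatrix of some $H^i$ with $i\le\ell$, or equal to some $\hat M_aH^i_a$ with $i<\ell$, where $\ell\le L$. On $\mathcal E_\ell$, the record lies in a fixed set of size at most $2^C$.*

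The histories take at most $2^{t(snT+1)}$ values, where $T\le(B-1)L$ and $n\le2Bm$. For parity, the matrices add $Lnt$ bits, and

$$
t(snT+1)+Lnt+D\le nt(sBL+2)\le4sB^2LD .
$$

In the linear case, each matrix lies on a fixed grid of spacing at least $1/(q\Delta^L)$. By the same volume bound, it takes at most $(10qR\Delta^{2L})^{nt}$ values on $\mathcal E_\ell$. This determines $K_1$.

### A.4 Passing Through One Layer

For an $m\times t$ random matrix $Z$, an event $\mathcal E$ and side information $W$, define

$$
g(Z;\mathcal E\mid W)=\sup_f\Pr[\mathcal E\text{ and }Z\approx f(W)] .
$$

All these random variables take finitely many values. The quantity $g$ does not increase if $\mathcal E$ shrinks or if $W$ is replaced by a function of $W$. It is unchanged if a function of $W$ is added to $Z$.

**Lemma 6.** *Assume the hypotheses of Theorem 2, or those of Theorem 3 with $K$ large enough. Let $M$ be a block, and let $Y$ be an $m\times t$ random matrix that is bounded on $\mathcal E$.*

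*(a) If $M$ is a function of $W$, then*

$$
g(\hat MY;\mathcal E\mid W)\le2\xi+\Lambda\,g(Y;\mathcal E\mid W).
$$

*(b) Let $W=(W',\Pi)$, where $W'$ is independent of $M$ and, on $\mathcal E$, the variable $\Pi$ lies in a fixed set of size at most $2^C$. Suppose that $M$ and $S$ are independent given $W$, and that $(W,S)$ determines $Y$ and $\mathcal E$. Then*

$$
g(\hat MY;\mathcal E\mid W,S)\le2\xi+\Lambda\,g(Y;\mathcal E\mid W).
$$

In part (b), the predictor knows $Y$. The bound applies because $Y$ was unpredictable from $W$, which holds all the predictor's information about $M$.

*Proof.* We first choose an integer $r$ and define *regular* matrices.

For parity, let $r=\lceil4sB^2L/\delta\rceil$ and $u=rt$, so that $2^C/\xi\le2^{\delta Dr}$. By (2) and $pm\ge\Delta/(2B)$,

$$
1/\delta\le u\le205\,B^3L^2\gamma^{-4}s(s_0+\log B)\le\delta^3pm,
$$

so Lemma 4 applies. Call a matrix regular if its corank is at most $9\delta m$. A block is irregular with probability at most $2^{-\delta Dr}\le\xi$.

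In the linear case, let $r$ be the least integer with $2^C/\xi\le2^{Dr}$. Then $rt=O_{B,L}((s+\log\Delta)(s_0+1))$. For large $K$, Lemma 5 applies and

$$
(2e)^De^{-c_0pm^2/r}\le\xi .\tag{4}
$$

Call $N$ regular if at most $\delta m$ of its singular values are below $\tau$. Again, $\hat M$ is irregular with probability at most $\xi$.

We also need a covering bound in the linear case. Let $N$ be regular, let $j\ge1$, and fix $Z$. The bounded matrices $Y$ with $\|NY-Z\|\le j\rho\sqrt D$ can be covered by at most

$$
j^D\Lambda_0\ \text{ balls of radius }\rho\sqrt D,\qquad\Lambda_0=(5/\tau)^D(5R/\rho)^{\delta D}.\tag{5}
$$

To see this, split $Y$ along the right singular vectors of $N$. The component for singular values at least $\tau$ lies in a ball of radius $j\rho\sqrt D/\tau$ and dimension at most $D$. The other component lies in a ball of radius $R\sqrt D$ and dimension at most $\delta D$. Cover each by balls of radius $\rho\sqrt D/2$. An $N'$-dimensional ball of radius $x$ needs at most $(1+2x/x')^{N'}$ balls of radius $x'$, which gives (5).

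*(a)* Discard the event that $\hat M$ is irregular, and condition on $W$. For parity, a guess for $MY$ has at most $2^{9\delta D}=\Lambda$ preimages. In the linear case, use (5) with $j=1$ and $\Lambda_0\le\Lambda$. A union bound proves the claim.

*(b)* Fix a predictor $f$. For a value $w=(w',\pi)$ of $W$, put

$$
\alpha_w=\Pr[\mathcal E,\ \hat MY\approx f(w,S)\mid W=w],\qquad\beta_w=\sup_Z\Pr[\mathcal E,\ Y\approx Z\mid W=w].
$$

If $\pi$ is outside the fixed set, then $\alpha_w=0$. The values $w$ with $\pi$ inside the set and $\Pr[\Pi=\pi\mid W'=w']<\xi2^{-C}$ have total probability at most $\xi$. Since $\mathbb E\beta_W=g(Y;\mathcal E\mid W)$, it suffices to prove $\alpha_w\le\xi+\Lambda\beta_w$ for each remaining $w$.

For such $w$, Bayes' rule bounds the conditional law of $M$ by $2^C/\xi$ times its original law. Draw $S_1,\dots,S_r$ independently from the law of $S$ given $W=w$, and let $Y_i$ and $\mathcal E_i$ be the corresponding matrices and events. Conditional independence and Jensen's inequality give

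$$
\alpha_w^r\le\frac{2^C}{\xi}\,\Pr\big[\mathcal E_i\text{ and }\hat MY_i\approx f(w,S_i)\text{ for all }i\big],\tag{6}
$$

where $M$ now has its original law and is independent of the $S_i$.

For parity, the concatenation $[Y_1,\dots,Y_r]$ takes each value with probability at most $\beta_w^r$. Lemma 4 gives $\alpha_w^r\le2^{\delta Dr}\beta_w^r2^{8\delta Dr}$, that is, $\alpha_w\le\Lambda\beta_w$.

In the linear case, let $\tilde M$ be a signed block of the same shape as $M$, divided by $\sqrt\Delta$. For all fixed $m\times rt$ matrices $V$ and $Z$,

$$
\mathbb E\,e^{-\|\hat MV-Z\|^2/\rho^2}\le\mathbb E\,e^{-\|\tilde MV\|^2/\rho^2}.\tag{7}
$$

Indeed, write the Gaussian kernel as an average of characters, factor over the independent entries of $M$, and take absolute values. Each factor satisfies

$$
|1-p+pe^{\mathrm ix}|=\sqrt{1-2p(1-p)(1-\cos x)}\le1-p(1-p)(1-\cos x),
$$

and the right side is the characteristic function of a signed entry.

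The indicator of $\|Z\|\le\rho\sqrt D$ is at most $e^{D-\|Z\|^2/\rho^2}$. Hence (6) and (7) imply

$$
\alpha_w^r\le(2e)^{Dr}\,\mathbb E\,\psi(\tilde M)^r,\qquad\psi(N)=\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-\|NY\|^2/\rho^2}\mid W=w\big].
$$

Always $\psi\le1$. For regular $N$, (5) and $\sum_{j\ge1}je^{-(j-1)^2}<2$ give

$$
\psi(N)\le\sum_{j\ge1}e^{-(j-1)^2D}j^D\Lambda_0\beta_w\le2^D\Lambda_0\beta_w .
$$

By Lemma 5 and (4),

$$
\alpha_w\le(4e)^D\Lambda_0\beta_w+(2e)^De^{-c_0pm^2/r}\le\Lambda\beta_w+\xi .\qquad∎
$$

### A.5 Passing Through All Phases

A *label* is a tuple of batches $(c_1,\dots,c_k,b^*)$ with $c_{j+1}\ne c_j$. We require $b^*\ne c_k$ if the graph is undirected and $L$ is even, and $b^*=c_k$ otherwise.

Given a label, *phase $j$* of a run begins where phase $j-1$ ended. It continues until the run is about to load $c_j$ or has finished. Let $\Pi_j$ list the histories written by the $t$ runs in phases $1,\dots,j$. Together with $X$, it determines which batches were loaded and where these phases ended.

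Put $G_\ell=(2\ell+1)\Lambda^\ell\xi$, so that $2\xi+\Lambda G_\ell\le G_{\ell+1}$.

**Lemma 7.** *Under the assumptions on the parameters in Lemma 6, every label satisfies $g(H^L_{b^*};\mathcal E_L\mid X,\Pi_k)\le G_L$.*

*Proof for undirected graphs.* Let $O$ consist of $X$ and all entries of $A$ outside $M_1,\dots,M_B$. Write $M_{-c}=(M_a)_{a\ne c}$ and

$$
W_j=(O,\Pi_j,H^1,\dots,H^{2j-2}).
$$

The rows of batch $a$ are determined by $(O,M_a)$. The rows of $H^{\ell+1}$ outside the cores are determined by $(O,H^\ell)$, and

$$
H_a^{\ell+1}=\hat M_aH_a^\ell+\text{a function of }(O,H^\ell).\tag{8}
$$

In particular, $(O,H^1,\dots,H^\ell)$ determines $\mathcal E_\ell$.

Given $W_j$, the blocks $M_a$ are independent. Indeed, they are independent given $O$. A proposed value of the rest of $W_j$ can be verified step by step and layer by layer, and each check involves at most one block. The conditioning event is therefore a product set.

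We prove by induction that

$$
g(H^{2j-1}_{c_j};\mathcal E_{2j-1}\mid W_j,M_{-c_j})\le G_{2j-1}.\tag{9}
$$

*First phase.* Apply Lemma 6(b) with trivial $W$, with $M=M_{c_1}$, $S=(O,M_{-c_1})$, $Y=H^0_{c_1}$ and $\mathcal E=\mathcal E_0$. Phase one does not load $c_1$, so $S$ determines $\Pi_1$. Now (F1) and (8) give (9) for $j=1$.

*Crossing to another batch.* Assume (9), write $c=c_j$, and take any $b\ne c$. The pair $(W_j,M_{-c})$ determines $H^{2j-1}$ outside core $c$, as well as all rows of $A$ in batch $b$. Let $N$ be the block of $A$ with rows in core $b$ and columns in core $c$. Then

$$
H_b^{2j}=\hat NH_c^{2j-1}+\text{a function of }(W_j,M_{-c}).
$$

Since $N$ is part of $O$, Lemma 6(a) gives

$$
g(H_b^{2j};\mathcal E_{2j}\mid W_j,M_{-c})\le G_{2j}.\tag{10}
$$

*The next phase.* For $j<k$, take $b=c_{j+1}$ and define

$$
U=(\hat M_bH_b^{2j-2},\ \hat M_bH_b^{2j-1}),\qquad W=\big(W_j,U,(M_a)_{a\ne b,c}\big),\qquad S=M_c .
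$$

By (8), $U$ is a function of $(W_j,M_b)$. We check the conditions of Lemma 6(b) for $M=M_b$, $Y=H_b^{2j}$ and $\mathcal E=\mathcal E_{2j}$.

- The blocks are independent given $W_j$, and $U$ involves only $M_b$. So $M_b$ and $S$ are independent given $W$.
- The part $W'=(O,(M_a)_{a\ne b,c})$ of $W$ is independent of $M_b$. The rest is a record as in (F2).
- By (8), the pair $(W,S)$ determines $H^{2j-1}$ and then $H^{2j}$. It thus determines $Y$ and $\mathcal E_{2j}$.

Moreover, $W$ is a function of $(W_j,M_{-c})$, so (10) bounds $g(Y;\mathcal E_{2j}\mid W)$. Lemma 6(b) and (8) yield

$$
g(H_b^{2j+1};\mathcal E_{2j+1}\mid W,S)\le G_{2j+1}.
$$

Phase $j+1$ does not load $b$. Hence $(W,S)$ determines $\Pi_{j+1}$, and with it $(W_{j+1},M_{-b})$. This proves (9) for $j+1$.

The lemma follows from (9) with $j=k$ if $L$ is odd, and from (10) with $j=k$ if $L$ is even.

*Proof for directed graphs.* Let $A_a$ denote the rows of batch $a$, and let $A_{-a}$ denote all other rows. Put $W_j=(X,\Pi_j,H^1,\dots,H^{j-1})$. By the same product argument, the $A_a$ are independent given $W_j$. We show that

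$$
g(H^j_{c_j};\mathcal E_j\mid W_j,A_{-c_j})\le G_j .\tag{11}
$$

For $j=1$, pick $a\ne c_1$, and let $M$ be the block with rows in core $c_1$ and columns in core $a$. Apply Lemma 6(b) and (F1) with trivial $W$ and $Y=H_a^0$, letting $S$ consist of $X$ and all other entries of $A$.

For the induction step, write $c=c_j$ and $b=c_{j+1}$. Let $M$ be the block with rows in core $b$ and columns in core $c$. Let $U$ be the rows of $H^j$ in batch $b$, a function of $(W_j,A_b)$. Take

$$
W=(W_j,\ U,\ \text{all entries of }A\text{ outside }A_c\text{ and }M),\qquad S=A_c,\qquad Y=H_c^j .
$$

Then $M$ and $S$ are independent given $W$. The features and the listed entries are independent of $M$, and the rest of $W$ is a record as in (F2). The pair $(W,S)$ determines $H^j$, $\mathcal E_j$, $A_{-b}$, $\Pi_{j+1}$ and $H_b^{j+1}-\hat MY$. Finally, $W$ is a function of $(W_j,A_{-c})$. Lemma 6(b) now gives (11) for $j+1$. Taking $j=k=L$ finishes the proof. ∎

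### A.6 Proofs of Theorems 2 and 3

For parity, call a run *accurate* on a core if at least $(1/2+\gamma)m$ outputs there are correct, and call every run *tame*. In the linear case, a run is *accurate* on a core if its error there has norm at most $\rho\sqrt m$. It is *tame* if

$$
\|h^{(\ell)}\|\le R\sqrt m\quad\text{and}\quad\|A^\ell\mathbf 1\|\le R\Delta^L\sqrt m\qquad\text{for }0\le\ell\le L .
$$

A run *succeeds* for a label if it is tame, finishes within the $k$ phases, and is accurate on core $b^*$.

**Many runs rarely succeed together.** If all $t$ runs are tame, then $\mathcal E_L$ holds. In the linear case, this uses $|h^{(0)}_v|\le1$, which bounds each column of $\hat M_aH^i_a$ entrywise in absolute value by $A^{i+1}\mathbf 1$. If all runs finish within $k$ phases, their outputs are functions of $(X,\Pi_k)$. We claim that

$$
\Pr[\text{all }t\text{ runs succeed}]\le2^{-\gamma^2D}.\tag{12}
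$$

In the linear case, Lemma 7 bounds this probability by $G_L$, and $G_L\le2^{-D}$ by (3). For parity, Hoeffding's inequality shows that given outputs are accurate for at most $2^De^{-2\gamma^2D}$ values of $H^L_{b^*}$. Enumerate these candidates and apply Lemma 7 to each. Since $\delta D\ge2$, we have $G_L\le2^{10\delta LD-D}=2^{\gamma^2D-D}$, and (12) follows.

**Restoring the preparation stage.** Fix a label. Let $P(A,X)$ be the probability over $\theta$ that a run succeeds with the partition and summary actually prepared from $(A,X)$. Put $\nu=2^{t-d}$ for parity and $\nu=t/d$ in the linear case.

A random $\theta$ lies in the span of fewer than $t$ given weight vectors with probability at most $\nu$. So, given $(A,X)$, a sequence of $t$ independent draws is linearly independent and succeeds throughout with probability at least $(P-\nu)_+^t$.

There are at most $B^n2^{s_0n}\le2^{\gamma^2D/2}$ pairs of a partition and a summary. For each linearly independent tuple of weights, apply (12) and a union bound over these pairs. This gives

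$$
\mathbb E(P-\nu)_+^t\le2^{-\gamma^2D/2}.
$$

By Jensen's inequality, $\mathbb EP\le\nu+2^{-\gamma^2m/2}$. Summing over labels,

$$
\Pr[\text{the run succeeds for some label}]\le B^{L+1}\big(\nu+2^{-\gamma^2m/2}\big).\tag{13}
$$

The bound holds for every choice of coins, and hence for random coins.

**Every short run has a label.** Consider a run with $T\le(B-1)k$. At the start of phase $j$, let $c_j$ be the batch whose next load is latest, counting "never" as latest. The phase then either finishes the run or loads each of the other $B-1$ batches. If the run continues, its next step loads $c_j$, so $c_{j+1}\ne c_j$. The run therefore finishes within $k$ phases. If it finishes earlier, extend the sequence arbitrarily with distinct consecutive entries.

**Theorem 2.** Outside the event in (13), the run is inaccurate on every core $b^*$ that completes this sequence to a label. There is always one such core. For undirected graphs and even $L$, there are $B-1$. ∎

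**Theorem 3.** We first show that a run is tame with probability at least $0.99$. For $1\le\ell\le L$, the quantity $\|A^\ell\mathbf 1\|^2$ counts pairs of length-$\ell$ walks with a common start. Group the pairs by which of their nodes coincide, giving at most $J=(2L+1)^{2L+1}$ patterns. A pattern with $v$ distinct nodes uses at least $v-1$ distinct edges, so its expected count is at most $n\Delta^{v-1}$. Hence

$$
\mathbb E\|A^\ell\mathbf 1\|^2\le Jn\Delta^{2\ell}.
$$

The entries of $h^{(0)}$ are independent and centered, so $\mathbb E\|h^{(\ell)}\|^2\le\Delta^{-\ell}\,\mathbb E\|A^\ell\|^2$. Here the two walks also have a common end. If their underlying simple graph is a tree, each edge is traversed at least twice. Then $v-1\le\ell$, and the pattern contributes at most $n\Delta^\ell$ to $\mathbb E\|A^\ell\|^2$. Otherwise there are at least $v$ edges, and it contributes at most $\Delta^v\le\Delta^{2\ell}\le n\Delta^\ell$. Hence

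$$
\mathbb E\|h^{(\ell)}\|^2\le Jn .
$$

Both bounds also hold for $\ell=0$. Markov's inequality, $n\le2Bm$ and (3) now give tameness with probability at least $0.99$.

For large $K$, the right side of (13) is at most $0.09$. So, with probability at least $0.9$, the run is tame and is inaccurate on some core. In that case,

$$
\|y-h^{(L)}\|>\rho\sqrt m\ge\frac\rho R\,\|h^{(L)}\|=\kappa\,\|h^{(L)}\| .
$$

Undoing the rescaling proves the theorem. ∎

## B Algorithm

**Algorithm 1: Refreshing an undirected graph, two layers per round**

*Input:* batches $\mathcal B_1,\dots,\mathcal B_B$, embeddings $h^{(0)}$, number of layers $L$.

For $j=0,\dots,\lceil L/2\rceil-1$:

1. Set every accumulator $a_v$ to the empty aggregate.
2. Visit all batches in cyclic order. Start with the batch still loaded from the previous round, or with $\mathcal B_1$ if $j=0$. For each visited batch $\mathcal B$:
   - Compute $h_v^{(2j+1)}$ from $h^{(2j)}$ by (1), for all $v\in\mathcal B$.
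   - If $2j+2\le L$, process once each edge $\{v,w\}$ with $v\in\mathcal B$ and with $w$ in $\mathcal B$ or in a batch visited earlier in this round:

$$
a_v\leftarrow a_v\oplus\mathrm{Msg}_\theta^{(2j+2)}\big(h_w^{(2j+1)},h_v^{(2j+1)}\big),\qquad a_w\leftarrow a_w\oplus\mathrm{Msg}_\theta^{(2j+2)}\big(h_v^{(2j+1)},h_w^{(2j+1)}\big).
$$

3. If $2j+2\le L$, overwrite $h_v^{(2j)}$ by $h_v^{(2j+2)}=\mathrm{Update}_\theta^{(2j+2)}(h_v^{(2j+1)},a_v)$ for every node $v$. This reads no edges.

*Output:* $h^{(L)}$.
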